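# On-line learning at the batch rate with a bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Markov process with a bounded memory can learn at the same rate as the best batch algorithm. For every class of $N$ students with VC dimension $d$, we construct a process whose state is a list of $O(d2^d)$ students and whose expected error after $n$ examples is $O(d/n)$. This holds for every $n$, every teacher in the class and every input distribution. The rate is optimal, and the length of the list depends on neither $n$ nor $N$. The exponential length is unavoidable: with $2^{d-4}$ students, no rate independent of $N$ can be guaranteed. The upper bound is proved for a general space of students and a general 0-1 error function of finite VC dimension, with no locality or continuity assumption.

**Key Words:** Supervised Learning, Markov Processes, Gibbs Learning, Bounded Memory, VC Dimension

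# 1 Introduction

A batch learner keeps all its examples. An on-line learner sees each example once, changes its state, and discards the example. The subject of this paper is how much is lost by the second method.

The batch side is well understood. If the teacher belongs to a class of VC dimension $d$, the best expected error that can be guaranteed after $n$ examples is of order $d/n$ (Ehrenfeucht, Haussler, Kearns and Valiant (1989); Haussler, Littlestone and Warmuth (1994); Hanneke (2016)).

On the on-line side, Kim and Sompolinsky (1996, 1998) proposed on-line Gibbs learning as a rule for arbitrary, possibly discontinuous, error functions, and derived learning curves by expanding near a local minimum. Mendelson (2001) introduced a related non-homogeneous Markov process and proved that it converges almost surely to the set of correct students when that set has positive measure. His theorem gives no rate. It also requires a continuity assumption and a locality assumption, namely that every student is right on a fixed proportion of the inputs.

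Behind both works lies the question of whether a Markov process can match batch learning in general. We shall see that it cannot if its state is a single student. The next possibility is a state consisting of several students. Boosting (Schapire (1990), Freund (1995)) comes within logarithmic factors of the rate $d/n$, but it keeps on the order of $\log n$ students.

We prove that a bounded number of students suffices, with no logarithmic loss in the rate. More generally, let $\mu$ be a probability measure on the students. If the students with error at most $\gamma$ have measure at least $e^{-L}$, then a process with $O_d(L)$ bits of memory has expected error $O(\gamma+d/n)$ at every time $n$. Thus the memory is governed by the cost of naming one good student, and the rate by the VC dimension alone. We also determine the number of students needed in the worst case, up to a factor of order $d$.

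Section 2 contains the model, the main theorem and its applications to perceptrons and to function approximation. Section 3 presents a class which needs a memory exponential in $d$. The main theorem is proved in Section 4. Section 5 compares the results and the method with earlier work, and Section 6 lists what remains open.

We use the following notation. $(X,\mu)$ is a probability space of students and $V$ is a measurable space of inputs. An input includes the teacher's answer, so the teacher may be noisy. The inputs $V_1,V_2,\dots$ are independent and have an unknown law $\nu$. The error function $\mathcal E:X\times V\to\{0,1\}$ is measurable, and the global error of a student is
$$E_g(x)=\int_V\mathcal E(x,v)\,d\nu(v).$$
The letters $C,c$ denote positive absolute constants, whose values may change from line to line. Logarithms are natural unless a base is shown.

# 2 The model and some examples

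Let $d$ be the VC dimension of the class $\{\mathcal E(x,\cdot):x\in X\}$, and let $d^*$ be that of the dual class $\{\mathcal E(\cdot,v):v\in V\}$. If either is $0$, we replace it by $1$. By Assouad (1983), $d^*<2^{d+1}$.

**Assumption 2.1** *The dimension $d$ is finite, and the suprema of the empirical processes indexed by these two classes are measurable.*

Both conditions hold automatically when $X$ is finite.

A *committee* is a probability measure $Q$ on $X$. Put
$$\mathcal E(Q,v)=\int_X\mathcal E(x,v)\,dQ(x),\qquad E_g(Q)=\nu\{v:\mathcal E(Q,v)\ge 1/2\}.$$
So a committee is right on $v$ when a strict majority of its members are right.

**Definition 2.1** A *learner with $M$ bits* is a Markov process $(S_n)$ on a set of at most $2^M$ states, in which $S_n$ is drawn from a kernel $\Pi_n(\,\cdot\mid S_{n-1},V_n)$. A committee is attached to each state, and $Q_n$ denotes the one attached to $S_n$. The initial law and the kernels may depend on $X$, $\mu$ and $\mathcal E$, but not on $\nu$. The learner is *homogeneous* if $\Pi_n$ does not depend on $n$.

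As is usual in the study of bounded memory, we do not restrict the computation of the kernels. For $L\ge1$, let
$$\gamma_L=\inf\big\{\gamma\ge0:\ \mu\{x:E_g(x)\le\gamma\}\ge e^{-L}\big\}.$$

Our main result is the following.

**Theorem 2.2** *Suppose that Assumption 2.1 holds, and let $L\ge1$.*

*a. There is a learner with $Cdd^*L$ bits such that, for every $\nu$ and every $n\ge1$,*
$$\mathbb E\,E_g(Q_n)\le C\Big(\gamma_L+\frac dn\Big).$$
*If $\gamma_L=0$, then $E_g(Q_n)\to0$ almost surely.*

*b. For every $0<\varepsilon<1$ and $s\ge d$ there is a homogeneous learner with $Csd^*L$ bits which has the following property. Whenever $\gamma_L<c\varepsilon$, with probability at least $1-e^{-s}/10$ it reads at most $Cs/\varepsilon$ inputs and stops at a committee $Q$ with $E_g(Q)\le\varepsilon$.*

*In both parts the committees may be taken to be uniform on lists of at most $Cd^*$ students.*

The memory does not depend on $n$ or $\varepsilon$, and the number of inputs does not depend on $L$. With $s=d+\log(1/\delta)$, part (b) gives the optimal sample size $O((d+\log(1/\delta))/\varepsilon)$ for confidence $1-\delta$. If the correct students have positive measure, as in Mendelson (2001), then $\gamma_L=0$ for some finite $L$.

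A *binary class* is a set $X$ of 0-1 functions on a domain. Here an input is a pair $v=(w,y)$, and $\mathcal E(x,v)=1$ exactly when $x(w)\ne y$. Let $K(d)$ be the least $K$ for which there is a sequence $a_n\to0$ with the following property: every finite binary class $X$ of VC dimension at most $d$ has a learner with state space $X^K$ whose expected error at time $n$ is at most $a_n$, for every teacher in $X$ and every distribution of $w$.

**Corollary 2.3** *For $d\ge2$,*
$$2^{d-4}<K(d)\le Cd\,2^d,$$
*and the upper bound holds with $a_n=Cd/n$.*

For the upper bound, take $\mu$ uniform and $L=\max\{1,\log|X|\}$. Then $\gamma_L=0$, and the learner has at most $|X|^{Cdd^*}$ states. The lower bound is proved in Section 3.

For fixed $d$, the memory is optimal up to a constant factor for *every* finite binary class. Indeed, let $w$ be uniform on a finite set which separates the students. A learner whose error tends to $0$ needs, for each teacher, a state which agrees with that teacher on the whole set. Hence it needs $\log_2|X|$ bits.

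## 2.1 Example

Consider a Perceptron, or a multi layer network of fixed architecture with threshold or piecewise polynomial units and a binary output. Its VC dimension is bounded independently of the precision of the weights (Goldberg and Jerrum (1995)). If the weights have finite precision, Corollary 2.3 gives the rate $Cd/n$ under every input distribution. The memory is that of a number of networks which depends only on the architecture.

Real weights can be handled when a reference measure is available. Let $X$ be any binary class of VC dimension $d$ which contains the teacher. Suppose that the law of $w$ has density at most $B$ with respect to a known probability measure $\nu_0$. Let $\mu$ be uniform on a minimal $(Bn)^{-1}$-net of $X$ in $L_1(\nu_0)$. By Haussler (1995), $\gamma_L\le1/n$ for $L=Cd\log(2Bn)$. So the error at time $n$ is at most $Cd/n$, whatever the value of $B$, and the memory is $Cd^2d^*\log(2Bn)$ bits.

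## 2.2 Example

Let $(g_x)_{x\in X}$ be real functions, for instance polynomials of bounded degree. For $v=(w,y,\tau)$, let $\mathcal E(x,v)=1$ exactly when $|g_x(w)-y|\ge\tau$. For constant $\tau$, this is the error function used for approximation in Mendelson (2001). If a strict majority of a committee is within $\tau$ of $y$, so is the median of its answers. Theorem 2.2 therefore bounds the probability that the median misses the target by $\tau$ or more.

Suppose instead that all values lie in $[0,1]$ and that $\tau$ is an independent uniform variable on $[0,1]$. Then $E_g(x)$ is the mean absolute error of $g_x$, and the theorem bounds the mean absolute error of the median by $C(\gamma_L+d/n)$.

# 3 An example in which a large memory is needed

Let $D\ge2$ be even, let $r\ge\max\{D,5\}$ be a prime, and put $N=r^2$. The students are the points $x=(a,b)$ of $\mathbb F_r^2$. A question is a polynomial $f$ over $\mathbb F_r$ of degree less than $D$, and $x$ answers $1$ exactly when $f(a)=b$.

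Two distinct polynomials have at most $D-1$ points in common on their graphs. If $k\ge2$ questions are shattered, the first two have $2^{k-2}$ points in common. Hence
$$2^{d-2}\le D-1. \tag{3.1}$$
For the same reason, the graphs shatter no $D+1$ points. Adding their complements and using Sauer's lemma gives $d^*\le2D+1$.

For a teacher $x$, define the law $\nu_x$ of $(f,y)$ as follows. The answer $y$ is a fair bit, and $f$ is uniform among the questions to which $x$ answers $y$.

**Theorem 3.1** *Consider a learner for this class with $M=\frac D8\log_2N$ bits. If $n+1\le N^{1/8}/(4\sqrt D)$, there is a teacher $x$ such that $\mathbb E\,E_g(Q_n)\ge1/4$ under $\nu_x$.*

Let $\nu_0$ be the uniform law on pairs $(f,y)$, and put $\kappa=\sqrt D\,N^{-1/8}$. The next lemma shows that a short record of one input says almost nothing about the teacher.

**Lemma 3.2** *For every Markov kernel $\Pi$ from $V$ to a set of at most $2^M$ points,*
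$$\frac1N\sum_x\|\nu_x\Pi-\nu_0\Pi\|_{TV}\le\kappa.$$

**Proof:** For $x=(a,b)$, put $\xi_x(f)=r\chi_{\{f(a)=b\}}-1$. The density of $\nu_x$ with respect to $\nu_0$ is $1+c_y\xi_x(f)$, where $c_1=1$ and $c_0=-1/(r-1)$.

Let $\psi_\sigma(x)=1$ if the point $\sigma$ is more likely under $\nu_x\Pi$ than under $\nu_0\Pi$, and let $\psi_\sigma(x)=0$ otherwise. The average to be bounded equals
$$\mathbb E_{\nu_0}\sum_\sigma\Pi(\sigma\mid f,y)\,c_y\,Y_\sigma(f),\qquad\text{where}\quad Y_\sigma(f)=\frac1r\sum_a\Big(\psi_\sigma(a,f(a))-\frac1r\sum_b\psi_\sigma(a,b)\Big).$$
It is therefore at most $\mathbb E\max_\sigma|Y_\sigma|$.

The values $f(a)$ are uniform and $D$-wise independent, so the $D$-th moment of $Y_\sigma$ is the same as for independent summands. Each summand is centered and lies in an interval of length $1$. Symmetrization and Khintchine's inequality give $\mathbb EY_\sigma^D\le(D/r)^{D/2}$. Hence
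$$\mathbb E\max_\sigma|Y_\sigma|\le\Big(\sum_\sigma\mathbb EY_\sigma^D\Big)^{1/D}\le2^{M/D}\sqrt{D/r}=\kappa.\qquad\blacksquare$$

**Proof of Theorem 3.1:** Let $\pi_n^x$ and $\pi_n^0$ be the laws of $S_n$ under $\nu_x$ and $\nu_0$. The kernel
$$\Pi(\cdot\mid v)=\sum_\sigma\pi_{n-1}^0(\sigma)\,\Pi_n(\cdot\mid\sigma,v)$$
does not depend on $x$, and
$$\|\pi_n^x-\pi_n^0\|_{TV}\le\|\pi_{n-1}^x-\pi_{n-1}^0\|_{TV}+\|\nu_x\Pi-\nu_0\Pi\|_{TV}.$$
By Lemma 3.2 and induction, the average of $\|\pi_n^x-\pi_n^0\|_{TV}$ over $x$ is at most $n\kappa$.

Now apply the lemma to the two-valued kernel which draws a state from $\pi_n^0$ and reports whether its committee is wrong on $v$. Under $\nu_0$, every committee is wrong with probability at least $1/2$. So the average over $x$ of the expected error is at least $1/2-(n+1)\kappa\ge1/4$. ■

Take $D=2^{d-1}$. By (3.1) the class has VC dimension at most $d$, and $2^M=N^{2^{d-4}}$. Letting $r\to\infty$ gives the lower bound in Corollary 2.3. The example also shows that a memory of order $d^*L$ can be necessary in Theorem 2.2.

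# 4 Proofs of the results from Section 2

The learner has two parts. The first is a Gibbs measure on $X$, which is updated whenever it performs badly on a stored sample. It can be updated only $O(L)$ times. The second is a recursion which combines such measures into increasingly accurate committees. The recursion has unbounded depth, but an object at depth $k$ is kept for only about $L/2^k$ updates. The Gibbs measure changes by a factor of at most $e^{O(L/2^k)}$ in that time, so the object can be stored with correspondingly few bits. The total memory is then a convergent series.

We use two known facts.

**(F1)** (Talagrand (1994); see also Li, Long and Srinivasan (2001).) Consider a class of 0-1 functions of VC dimension at most $d$. Let $0<\alpha<1$, $u\ge1$ and $K\ge C(d+u)/\alpha^2$. With probability at least $1-e^{-u}$, the empirical means of all the functions on $K$ i.i.d. points are within $\alpha$ of their expectations.

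**(F2)** (Haussler (1995), applied to the dual class.) For every probability measure $P$ on $X$ and $0<\alpha<1$, there is a set of at most $(C/\alpha)^{d^*}$ inputs with the following property. Each $v\in V$ has a representative $\tilde v$ in the set such that $P\{x:\mathcal E(x,v)\ne\mathcal E(x,\tilde v)\}\le\alpha$.

Fact (F2) lets us round inputs, and the next lemma lets us round committees. Put
$$\rho(Q,Q')=\sup_v|\mathcal E(Q,v)-\mathcal E(Q',v)|.$$

**Lemma 4.1** *Let $P$ be a probability measure on $X$, let $t\ge1$ and $0<\alpha<1$. The set of committees $Q\le e^tP$ contains an $\alpha$-net for $\rho$ with at most $\exp(Cd^*t/\alpha^2)$ elements.*

**Proof:** Apply (F1) to the dual class. There is $K\le Cd^*/\alpha^2$ such that, for every $Q$, the set $G_Q$ of $K$-tuples whose empirical measure is within $\alpha/2$ of $Q$ satisfies $Q^K(G_Q)\ge1/2$. If $Q\le e^tP$, then $P^K(G_Q)\ge e^{-tK}/2$. If $\rho(Q,Q')>\alpha$, then $G_Q$ and $G_{Q'}$ are disjoint. So a family with all distances greater than $\alpha$ has at most $2e^{tK}$ members, and a maximal such family is the required net. ■

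For a bounded function $H$ on $X$, define the free energy and the Gibbs measure by
$$\Phi(P,H)=-\log\int e^{-H}dP,\qquad dP^H=e^{\Phi(P,H)-H}\,dP.$$
Directly from the definitions,
$$\Phi(P,H+H')=\Phi(P,H)+\Phi(P^H,H'). \tag{4.1}$$

**Lemma 4.2** *Suppose that $0\le H,H'\le t$ and that $|H-H'|\le\Delta$ outside a set of $P$-measure at most $\alpha e^{-t}$. Then $|\Phi(P,H)-\Phi(P,H')|\le\Delta+\alpha$.*

**Proof:** We have
$$\int e^{-H}dP\le e^\Delta\int e^{-H'}dP+\alpha e^{-t}\le e^\Delta(1+\alpha)\int e^{-H'}dP.$$
The same holds with $H$ and $H'$ exchanged. ■

We now construct the learner of Theorem 2.2.b. One net is fixed in advance for each use of (F2) and of Lemma 4.1.

**Parameters.** Put $\eta=10^{-3}$ and choose $T=2^m$ with $100L\le T<200L$. For $k\ge0$, let
$$t_k=\frac T{2^k},\qquad \eta_k=\frac\eta{(k+1)^2},\qquad \delta_k=\eta e^{-2t_k},\qquad J_k=J(k+1)^3,\qquad z_k=\eta_kJ_k.$$
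Here $J\ge2$ is an absolute integer constant, so large that $e^{z_k}\ge40J_k^2$ for every $k$. Note that $\sum_k\eta_k\le2\eta$. Define
$$r_0=\varepsilon,\qquad p_k=\frac{r_k}{20J_k},\qquad r_{k+1}=2e^{z_k}p_k,\qquad \Lambda_k=\prod_{j<k}(2J_j).$$
Then $r_{k+1}\ge4J_kr_k$. Consequently $(p_k)$ is nondecreasing, and
$$r_k\ge2^k\Lambda_k\varepsilon. \tag{4.2}$$

Let $K_k$ be the sample size given by (F1) for $\alpha=\eta_k/2$ and $u=s+\log(2^{k+6}\Lambda_{k+1})$. Since $s\ge d$ and $\log\Lambda_{k+1}\le C(k+1)^2$,
$$K_k\le Cs(k+1)^6. \tag{4.3}$$
Finally, let $k^*$ be the least $k$ such that $r_k\ge1$ or $k=m$.

**Windows and sketches.** A *window of depth $k$*, for $0\le k\le m$, is one of the $2^k$ dyadic subintervals of $\{1,\dots,T\}$ of length $t_k$. If $k<m$, the first and second halves of a window $I$ are denoted by $I'$ and $I''$. The learner has a counter $i$, initially $1$, and the windows containing $i$ are called *open*. Each open window $I$ carries a probability measure $P_I$ on $X$, defined below. We write $P_i$ for $P_{\{i\}}$.

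For a law $D$ on $V$, put $e_D(x)=\int\mathcal E(x,v)\,dD(v)$. To make a *sketch of $D$* in a window $I$ of depth $k$, draw $K_k$ independent inputs from $D$. Round each by (F2), with $P=P_I$ and $\alpha=\eta_k\delta_k/2$, and store only the rounded inputs. Let $\tilde e(x)$ be the average error of $x$ on these rounded inputs. The sketch is *accurate* if
$$P_I\{x:|\tilde e(x)-e_D(x)|>\eta_k\}\le\delta_k. \tag{4.4}$$

By Markov's inequality, rounding changes the average error by more than $\eta_k/2$ only on a set of $P_I$-measure at most $\delta_k$. So (F1) gives
$$\Pr(\text{the sketch is not accurate})\le\frac{e^{-s}}{2^{k+6}\Lambda_{k+1}}. \tag{4.5}$$

**Constraints.** A *constraint of level $k$* consists of a function $\varphi:V\to[p_k,1]$, called its filter, and a sketch of the law
$$\nu_\varphi=\frac{\varphi\,\nu}{\int\varphi\,d\nu},$$
made in the open window of depth $k$. To draw from $\nu_\varphi$, the learner reads inputs until one is accepted, accepting $v$ with probability $\varphi(v)$. A constraint with sketch $\tilde e$ is *violated* if
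$$\int\tilde e\,dP_i>\frac1{20}.$$

**Updates.** The $i$-th update is always caused by a violated constraint. Let $j(i)$ be its level and $\varphi$ its filter. For $-1\le k\le m$, define
$$D_i^k=\begin{cases}\text{the uniform law on the list of inputs stored in that constraint},& j(i)\le k,\\ \nu_\varphi,& j(i)>k.\end{cases}$$

Every window $I$ of depth $k<m$ makes a sketch of the mixture $|I'|^{-1}\sum_{i\in I'}D_i^k$, as follows. When $I$ opens, it chooses $K_k$ independent uniform indices in $I'$. During the $i$-th update it makes one draw from $D_i^k$ for each index equal to $i$, and rounds the draw at once. When all open windows have made their draws, the counter $i$ is increased by $1$.

The sketch of $I$ is complete when $I'$ closes; call it $\tilde e_I$. The measures are defined by
$$P_{\{1,\dots,T\}}=\mu,\qquad P_{I'}=P_I,\qquad P_{I''}=(P_I)^{|I'|\,\tilde e_I}. \tag{4.6}$$
Everything stored in a window is erased when the window closes.

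Let $\mathcal Q_I$ be the convex set of committees $Q\le e^{|I|}P_I$. Since $P_{I''}\le e^{|I'|}P_I$,
$$P_I\in\mathcal Q_I,\qquad \mathcal Q_{I'}\cup\mathcal Q_{I''}\subset\mathcal Q_I. \tag{4.7}$$

**Calls.** The learner runs one call of level $0$, and stops when that call returns a committee. A call of level $k$ belongs to the window $I$ of depth $k$ which is open when the call starts. If $I$ closes before the call returns, the call is abandoned and its constraint is removed. If its parent has not been abandoned too, the parent starts a new call of level $k$ in its place. If the call of level $0$ is abandoned, the learner stops and fails.

*A call of level $k<k^*$* has $J_k$ rounds. Put
$$\theta_{k^*}=0.4,\qquad a_k=\theta_{k+1}+\eta_k,\qquad \theta_k=a_k+\eta_k.$$
Start with the function $Z_0=0$ on $V$, and write $w_h=e^{Z_h}\chi_{\{0<Z_h\le z_k\}}$. Round $h$ is as follows.

1. Make a constraint of level $k$ with filter $\varphi=p_k+\frac12e^{-z_k}w_{h-1}$.
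2. Obtain a committee from a call of level $k+1$.
3. Round that committee to an element $R_h$ of the $\eta_k$-net of $\mathcal Q_I$ given by Lemma 4.1. Store $R_h$ and remove the constraint.
4. Define
$$Z_h(v)=\begin{cases}Z_{h-1}(v),&Z_{h-1}(v)>z_k,\\ \max\{0,\;Z_{h-1}(v)+\mathcal E(R_h,v)-a_k\},&\text{otherwise.}\end{cases}$$

The call returns the average of $R_1,\dots,R_{J_k}$. The functions $Z_h$ and the filters are determined by the stored committees, so they need no memory of their own.

*A call of level $k^*$* proceeds as follows.

1. If $r_{k^*}<1$, in which case $k^*=m$, make a constraint of level $m$ with filter $\varphi=p_m+\frac12\chi_{\{\mathcal E(P_i,\cdot)>0.4\}}$.
2. As long as some existing constraint is violated, make an update, using the violated constraint of lowest level.
3. When none is violated, return $P_i$ and remove the constraint of step 1, if there is one.

By (4.7) and induction, a call which belongs to $I$ returns an element of $\mathcal Q_I$. Hence the rounding in each round is well defined.

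**Lemma 4.3** *The learner is homogeneous and has at most $Csd^*L$ bits. With probability at least $1-e^{-s}/10$, all its completed sketches are accurate and it stops after reading at most $Cs/\varepsilon$ inputs.*

**Proof:** *Memory.* The open window of depth $k$ holds at most two sketches: its own, and that of a constraint. It also holds $K_k$ indices, at most $J_k$ rounded committees, and counters which record the progress of the draws and rounds. All of these can be decoded from $P_I$, which by (4.6) is determined by the data at smaller depths.

By (F2), (4.3) and Lemma 4.1, the number of bits used at depth $k$ is at most
$$CK_kd^*\big(t_k+\log(k+2)\big)+\frac{CJ_kd^*t_k}{\eta_k^2}\le Csd^*(k+1)^7t_k.$$
Since $t_k=T2^{-k}$, the sum over $k$ is at most $Csd^*L$. The counter $i$ takes another $m+1$ bits. The number of inputs read so far is never used, so the learner is homogeneous.

*The number of sketches.* A call of level $k$ receives at most $J_k$ committees. At most one call of level $k+1$ is abandoned in each of the $2^{k+1}$ windows of that depth. Since $J_k\Lambda_k+2^{k+1}\le\Lambda_{k+1}$, induction shows that there are at most $\Lambda_k$ calls of level $k$. Hence at most $J_k\Lambda_k+2^k\le\Lambda_{k+1}$ sketches are made at depth $k$. As there are at most $T$ updates, the learner stops almost surely.

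*Accuracy.* Each input is read by only one draw. So the law of the run is unchanged if every draw is given its own independent stream of inputs.

Given the past, the draws for the sketch of a constraint are i.i.d. with law $\nu_\varphi$, and (4.5) applies.

Now consider the sketch $\tilde e_I$ of a window. Its indices and its draws influence nothing else until $I'$ closes. Thus the event that $I'$ is completed, and the laws $D_i^k$ for $i\in I'$, are determined by the remaining randomness. Conditionally on that randomness, the $K_k$ draws are i.i.d. from the required mixture, and (4.5) applies again.

Summing (4.5) over all sketches, the probability that some completed sketch is not accurate is at most $e^{-s}/32$.

*The number of inputs.* A draw for a sketch at depth $k$ either reads no input or uses a filter of level at least $k$. In the second case each input is accepted with probability at least $p_k\ge p_0$. Let $\tau$ be the number of inputs read by the draw, and put $\lambda=p_0/2$. Then, given the past,
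$$\mathbb Ee^{\lambda\tau}\le\frac{p_k}{p_k-\lambda}\le e^{p_0/p_k}.$$
By (4.2) and (4.3), the sum of $p_0/p_k$ over all draws is always at most
$$p_0\sum_k\frac{\Lambda_{k+1}K_k}{p_k}\le\frac{40p_0}{\varepsilon}\sum_k2^{-k}J_k^2K_k\le C_0s,$$
where $C_0$ is an absolute constant. The total number $\tau_{\rm all}$ of inputs therefore satisfies $\mathbb Ee^{\lambda\tau_{\rm all}}\le e^{C_0s}$. With probability at least $1-e^{-s-3}$,
$$\tau_{\rm all}\le\frac{C_0s+s+3}\lambda\le\frac{Cs}\varepsilon.$$
Finally, $1/32+e^{-3}<1/10$. ■

Next we show that the learner does not run out of updates.

**Lemma 4.4** *Suppose that $\gamma_L<\eta p_0$ and that all completed sketches are accurate. Then fewer than $T$ updates are made.*

**Proof:** Suppose that all $T$ updates are made. Write $e_i^k=e_{D_i^k}$. Thus $e_i^{-1}$ is the true error function of the constraint which caused update $i$, and $e_i^m$ is its sketch. For a window $I$ of depth $k$, put
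$$H_I=\sum_{i\in I}e_i^{k-1},\qquad \Phi_I=\Phi(P_I,H_I),\qquad n_I=\#\{i\in I:j(i)=k\}.$$
Each update is counted by exactly one window, so $\sum_In_I=T$.

The functions $e_i^{k-1}$ and $e_i^k$ differ only when $j(i)=k$. In that case the second is an accurate sketch of the first, made in $I$. So $H_I$ and $\sum_{i\in I}e_i^k$ differ by at most $\eta n_I$ outside a set of $P_I$-measure at most $t_k\delta_k\le\eta e^{-t_k}$. By Lemma 4.2,
$$\Phi_I\ge\Phi\Big(P_I,\sum_{i\in I}e_i^k\Big)-\eta n_I-\eta. \tag{4.8}$$

First let $k<m$. Then $\sum_{i\in I}e_i^k=H_{I'}+H_{I''}$. By (4.4), the function $\tilde H=|I'|\,\tilde e_I$ is within $\eta_kt_k/2$ of $H_{I'}$ outside a set of $P_I$-measure at most $\delta_k$. We apply Lemma 4.2, then (4.1) and (4.6), and then Lemma 4.2 again:
$$\begin{aligned}\Phi(P_I,H_{I'}+H_{I''})&\ge\Phi(P_I,\tilde H+H_{I''})-\tfrac12\eta_kt_k-\eta\\&=\Phi(P_I,\tilde H)+\Phi_{I''}-\tfrac12\eta_kt_k-\eta\\&\ge\Phi_{I'}+\Phi_{I''}-\eta_kt_k-2\eta.\end{aligned}$$
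Together with (4.8), this gives
$$\Phi_I\ge\Phi_{I'}+\Phi_{I''}-\eta n_I-\eta_kt_k-3\eta. \tag{4.9}$$

Now let $I=\{i\}$. Since $1-e^{-u}\ge u/2$ on $[0,1]$ and the constraint was violated,
$$\Phi(P_i,e_i^m)\ge\int\big(1-e^{-e_i^m}\big)\,dP_i\ge\frac1{40}.$$
By (4.8),
$$\Phi_{\{i\}}\ge\frac1{40}-\eta n_{\{i\}}-\eta. \tag{4.10}$$

Add (4.9) and (4.10) over all windows. The terms $\eta n_I$ contribute $\eta T$, the terms $\eta_kt_k$ at most $2\eta T$, and the constant terms at most $4\eta T$. Hence
$$\Phi\Big(\mu,\sum_{i=1}^Te_i^{-1}\Big)\ge\Big(\frac1{40}-7\eta\Big)T.$$

On the other hand, every filter takes values in $[p_0,1]$, so $e_i^{-1}(x)\le E_g(x)/p_0$. This is at most $\eta$ on a fixed set of $\mu$-measure at least $e^{-L}$. The left side is therefore at most $L+\eta T$. It follows that $0.017\,T\le L$, which contradicts $T\ge100L$. ■

It remains to check the quality of the committees.

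**Lemma 4.5** *Suppose that all completed sketches are accurate. If a call of level $k$ returns $Q$, then*
$$\nu\{v:\mathcal E(Q,v)>\theta_k\}\le r_k.$$

**Proof:** We first show that in round $h$ of a call of level $k<k^*$, with filter $\varphi$,
$$\int\mathcal E(R_h,v)\,d\nu_\varphi(v)\le0.06. \tag{4.11}$$

Let $\tilde e$ be the sketch of the constraint of that round. Every measure $P_i$ returned at level $k^*$ during the round satisfies $\int\tilde e\,dP_i\le1/20$. The committee $R_h$ is obtained from such measures by averaging and by one rounding at each of the levels $k^*-1,\dots,k$. Since $\tilde e$ is an average of functions $\mathcal E(\cdot,v)$, a rounding at level $j$ changes its integral by at most $\eta_j$. So $\int\tilde e\,dR_h\le1/20+2\eta$.

By (4.4) and the inequality $R_h\le e^{t_k}P_I$, replacing $\tilde e$ by $e_{\nu_\varphi}$ adds at most $\eta_k+e^{t_k}\delta_k\le2\eta$. This proves (4.11). The same argument gives (4.11) for the measure $P_i$ returned by a call of level $k^*$ and the filter of that call, when it has one.

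We now use downward induction on $k$. Let $k=k^*$. If $r_{k^*}\ge1$, there is nothing to prove. Otherwise, put $q=\nu\{\mathcal E(P_i,\cdot)>0.4\}$. Then (4.11) gives $0.4\,q/2\le0.06\,(p_m+q/2)$, so $q\le p_m\le r_m$.

Let $k<k^*$, and abbreviate
$$r=r_{k+1},\qquad \ell_h=\mathcal E(R_h,\cdot),\qquad W_h=\int w_h\,d\nu,\qquad F_h=\nu\{Z_{h-1}\le z_k<Z_h\}.$$
By the induction hypothesis and the accuracy of the rounding, $\nu\{\ell_h>a_k\}\le r$. The filter of round $h$ is proportional to $r+w_{h-1}$, so (4.11) implies
$$\int w_{h-1}\ell_h\,d\nu\le0.06\,(r+W_{h-1}).$$

Where $Z_{h-1}=0$, the value $Z_h$ is positive only if $\ell_h>a_k$, and then $Z_h\le0.6$. Where $0<Z_{h-1}\le z_k$, we have
$$e^{Z_h}\chi_{\{Z_h>0\}}\le w_{h-1}e^{\ell_h-a_k}\le e^{-0.4}\,w_{h-1}(1+2\ell_h).$$
Integrating over these two sets,
$$W_h+e^{z_k}F_h\le e^{0.6}r+e^{-0.4}\big(1.12\,W_{h-1}+0.12\,r\big)\le0.8\,W_{h-1}+2r.$$
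Since $W_0=0$, induction on $h$ gives $W_h+e^{z_k}F_h\le10r$. Therefore
$$\nu\{Z_{J_k}>z_k\}=\sum_hF_h\le10J_ke^{-z_k}r_{k+1}=r_k.$$

Outside this set, $\sum_h(\ell_h-a_k)\le Z_{J_k}\le z_k$. Dividing by $J_k$ gives $\mathcal E(Q,v)\le a_k+\eta_k=\theta_k$. ■

**Proof of Theorem 2.2:** We begin with (b). Take $c=\eta/(20J)$, so that $c\varepsilon=\eta p_0$. On the event of Lemma 4.3, Lemma 4.4 shows that the call of level $0$ returns a committee $Q$. By Lemma 4.5, $\mathcal E(Q,v)\le\theta_0\le0.404$ outside a set of $\nu$-measure at most $\varepsilon$.

By (F1) for the dual class, some uniform measure on a list of at most $Cd^*$ students is within $0.09$ of $Q$ in the distance $\rho$. We attach this committee to the final state. Its global error is at most $\varepsilon$.

To prove (a), let $C_1\ge2$ be a constant for which the bound on the number of inputs in (b) is $C_1s/\varepsilon$. Divide time into blocks $b=1,2,\dots$, each made of two halves of length $2^b$, and put $\varepsilon_b=C_1d/2^b$. The learner keeps a current committee, which it may replace at the end of a block.

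If $\varepsilon_b\ge1$, it adopts a fixed student. Otherwise, during the first half it runs the learner of (b) with $s=d$ and $\varepsilon=\varepsilon_b$. If that learner returns a committee in time, the committee is tested on the second half, and is adopted if it is wrong at most $20C_1d$ times. All this takes $Cdd^*L$ bits, and the outcomes of different blocks are independent.

By Chebyshev's inequality, a committee with global error $q\ge40\varepsilon_b$ passes the test with probability at most $4/(q2^b)$. So in every block
$$\mathbb E\big[E_g(Q)\,\chi_{\{Q\text{ is adopted}\}}\big]\le40\varepsilon_b. \tag{4.12}$$

Call block $b$ *favourable* if $\varepsilon_b\ge1$ or $c\varepsilon_b>\gamma_L$. The favourable blocks form an initial segment, which contains block $1$. By (b) and Markov's inequality, a favourable block adopts a committee with probability at least $(1-e^{-1}/10)\cdot\frac{19}{20}>\frac34$.

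The assertion is trivial during the first block. For a later time $n$, let $b^*$ be the last favourable block completed by then. The current committee comes from block $b$ only if no later completed block has adopted one. So (4.12) and independence give
$$\mathbb E\,E_g(Q_n)\le\sum_{b\ge b^*}40\varepsilon_b+\sum_{b<b^*}40\varepsilon_b\,4^{-(b^*-b)}\le120\,\varepsilon_{b^*}.$$
If $b^*$ is the last completed block, then $\varepsilon_{b^*}\le Cd/n$. Otherwise block $b^*+1$ is not favourable, and $\varepsilon_{b^*}\le2\gamma_L/c$. This proves the bound.

If $\gamma_L=0$, the errors at the ends of the blocks have summable expectations. Hence they tend to $0$ almost surely. ■

# 5 Discussion

In the processes of Kim and Sompolinsky (1996, 1998) and Mendelson (2001), the state is one student. Theorem 3.1 with $D=8$ gives classes of VC dimension at most $4$ on which every such process needs $cN^{1/8}$ inputs to reach error $1/4$, whatever its temperatures and learning steps. A batch learner needs only a bounded number of inputs. Theorem 2.2 shows that a bounded number of additional students removes the whole gap. It also dispenses with locality and continuity. Unlike Mendelson's process, ours may change its state after a correct answer.

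Learning with little memory has been studied for a long time. Floyd (1989) learns maximum classes while keeping only $d$ examples. For general classes, the closest results we know are the boosting algorithms of Schapire (1990) and Freund (1995). Their memory grows as the error decreases, and their sample size exceeds the optimum by logarithmic factors.

Steinhardt, Valiant and Wager (2016) simulate statistical query algorithms in small space. Building on this, Gonen, Lovett and Moshkovitz (2020) treat a known input distribution under a bound $\Delta$ on the statistical query dimension of nearby distributions. They use $O(\log(\Delta/\varepsilon)\log N)$ bits and $\mathrm{poly}(\Delta/\varepsilon)\log N\log\log N$ examples. The learners which attain the optimal rate, those of Haussler, Littlestone and Warmuth (1994) and Hanneke (2016), keep the whole sample.

Several ingredients of our proof are borrowed.

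- The use of free energy to bound the number of updates is that of the weighted majority algorithm (Littlestone and Warmuth (1994)).
- Filtering and recursive voting are due to Schapire (1990), and giving up on inputs with too many errors appears in Freund (1995).
- Simon (2015) and Hanneke (2016) showed that voting can reduce, and then remove, the logarithm in the sample size.
- Thinning a committee by means of the dual VC dimension is from Moran and Yehudayoff (2016).
- The dyadic summaries follow the merge-and-reduce method (Bentley and Saxe (1980), Chazelle and Matoušek (1996)).
- The recursion for $Z_h$ is a stopped form of the queueing recursion of Lindley (1952).

Two further steps make the memory bounded. First, inputs and committees are rounded relative to the Gibbs measure of their window, so their cost is proportional to their lifetime. Second, a stored sample is reused only by windows for which it is precise enough. Longer windows draw fresh inputs through the same filter, and they draw so rarely that the total remains $O(s/\varepsilon)$. Each update passes from the true error to its sketch at exactly one depth, which is why the losses in Lemma 4.4 do not grow with the depth.

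Raz (2016) proved that learning parities of $d$ bits from subexponentially many examples requires the memory of order $d$ students. Garg, Raz and Tal (2018) extended this by means of extractors. The proof in Section 3 is a much simpler argument of the same kind, based on a standard moment estimate. It gives a bound exponential in $d$ because a single input can be exponentially longer than a student.

# 6 Concluding remarks

Our results concern memory and sample size only. The kernels use nets which may be very expensive to find, and we have not tried to make the constants small.

A factor $d$ separates the upper bound $Cdd^*L$ from the lower bound $cd^*L$. It comes from the number of inputs in a sketch, and we do not know whether it can be removed.

For a noisy teacher, Theorem 2.2 gives an error within a constant factor of $\gamma_L$, up to the term $d/n$. This is useful for small noise, but it does not give convergence to the best student when the noise level is fixed.

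Finally, for an infinite class the theorem requires a measure $\mu$ which gives positive mass to good students. We do not know whether, with no such measure, every VC class can be learned at the rate $d/n$ from a bounded number of stored examples and $O(\log n)$ further bits.
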